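# Limits of Learning Quantile Granger Causality Networks from $k$ Firms at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile Granger causality (QGC) networks describe which firms predict the lower and upper tails of other firms' returns. They are estimated either pair by pair or from all firms jointly. For linear mean-based networks, the laws of the pairs determine the system-wide network. We show how far this fails for quantiles.

Fix $k\ge 2$ and one quantile level in each tail. We construct a family of stationary Markov chains, exactly linear at both levels, in which the entire history of any $k$ firms has the same law throughout the family. Their lower and upper tail networks range over *all* pairs of loopless directed graphs with in-degrees at least $k$. The threshold is exact: among networks with in-degrees at most $k-1$, the same information identifies every coefficient.

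We also find the size of the ambiguity in regular models. Suppose that returns are bounded, the coefficients are bounded in $\ell_1$, and the conditional density is $\alpha$-Hölder and at least $\eta$. For small $\eta$ and more than $3k$ firms, the worst-case ambiguity in the quantile function has exact order $\min\{1,\,k^{-1}\log(1+\eta^{-1}k^{-\alpha})\}$.

## 1 Introduction

Networks estimated from stock returns are used to monitor systemic risk and to single out firms that transmit it. In a Granger causality network, an edge records that one firm's return helps predict another's. Edges can be estimated two firms at a time [5] or from a joint model of the market [2]. Karpman, Lahiry, Mukherjee and Basu [11] develop both approaches for conditional quantiles. They obtain separate networks for the lower and upper tails, and use these to distinguish connectivity driven by bad news from connectivity driven by good news.

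Pairwise analysis is known to create spurious edges, in the tails as well as in the mean [15], and quantile regression has its own omitted variable formula [1]. For means, however, the defect can be repaired. The coefficients of a vector autoregression are functions of its autocovariances, and each autocovariance involves at most two firms. For certain graphs, even the outcomes of pairwise tests suffice [12]. We ask whether bivariate QGC can be repaired as well, perhaps by using more lags, nonlinear models, or groups of $k$ firms in place of pairs.

Our main result is that this is impossible in general, and that the failure begins abruptly. If every firm is known to have at most $k-1$ parents, groups of $k$ firms identify the network (Proposition 1). With one more parent, they may reveal nothing about who the parents are. There is a single collection of $k$-firm laws compatible with every pair of loopless lower and upper tail networks in which each firm has at least $k$ parents (Theorem 1). Feedback cycles are allowed, and the quantile model is exactly linear at the two chosen levels. Taking $k=2$, no bivariate method can in general locate a hub, recover the average degree, or decide to which tail a link belongs.

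That construction uses very small densities near the two quantiles. Our second result shows what remains when the density is at least $\eta$ and is $\alpha$-Hölder. For bounded returns, $\ell_1$-bounded coefficients, small $\eta$ and more than $3k$ firms, we prove matching upper and lower bounds on the ambiguity (Theorem 2). For fixed $\eta$ it has order $k^{-1-\alpha}$, and it stays of constant order until $k$ exceeds $\log(1/\eta)$.

The closest earlier work concerns learning when only a few attributes of each example can be observed [4]. Least squares remains possible in that setting [8], whereas Bullins, Hazan and Koren [7] proved that regression with absolute loss has a positive precision limit. Their bound concerns excess loss for independent data, with no requirement that the linear model be correct. Our results hold under correct specification, and Theorem 1 makes all the networks indistinguishable at once from complete dependent histories. We know of no earlier version of this threshold or of the rate in Theorem 2. Work on quantile graphical models [3] uses joint observations of all variables.

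Several of our tools are borrowed. The duality between matching marginals and low-degree approximation is standard in the study of bounded independence and indistinguishability [6, 10]. We also use anchored and ANOVA decompositions [14], the Jackson kernel, and the maximally flat polynomial familiar from wavelet theory [9].

Section 2 defines $k$-variate methods. Sections 3 and 4 treat network structure and edge weights, respectively.

## 2 Methods

### 2.1 Background: Tail-Specific Networks

Throughout, $\{\mathbf x_t\}_{t\in\mathbb Z}$ is strictly stationary with values in $[-1,1]^p$ and nonsingular covariance matrix $\Sigma$. The multivariate QGC model for firm $i$ at level $\tau$ is

$$Q_\tau(x_{i,t+1}\mid \mathbf x_t)=q(\mathbf x_t):=a+\beta'\mathbf x_t. \tag{1}$$

We take this to mean that the conditional distribution function equals $\tau$ at $q(\mathbf x_t)$ and that there is no other $\tau$-quantile. A firm $j\ne i$ is a *parent* of $i$ if $\beta_j\neq0$. The network at level $\tau$ has an edge from each parent to its child.

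Model (1) differs from the setting of the asymptotic theorem in [11] in two ways, both needed for tail-specific networks. First, it has an intercept. Without one, the gap between two conditional quantiles would be a positive linear function of $\mathbf x_t$, which is impossible for centered returns. Second, its error need not be independent of the past. Such independence would force all quantiles to have the same slopes.

### 2.2 $k$-Variate Methods

Two processes are **$k$-equivalent** if, for every set $K$ of at most $k$ firms, the path $(x_{j,t})_{j\in K,\,t\in\mathbb Z}$ has the same law under both. A **$k$-variate method** is one whose large-sample limit depends only on these laws.

This includes bivariate QGC, its nonparametric and multi-lag versions, regressions with up to $k-2$ control firms, and any rule for combining their limits. It excludes regressions on a market index, which involve all firms. Our lower bounds also apply at every sample size when different groups of firms are observed in independent samples.

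We first record what these laws do identify. Let $\rho_\tau(u)=u(\tau-\mathbb 1\{u\le0\})$ be the check loss.

**Proposition 1.** *Let two $k$-equivalent processes satisfy (1) for the same $(i,\tau)$, with affine functions $q$ and $\tilde q$. Then $q=\tilde q$ if either*

*(a) firm $i$ has at most $k-1$ parents in both processes, or*

*(b) firm $i$ has at most $k-2$ parents in one of them.*

**Proof.** For affine $u$, let $\mathcal L(u)$ and $\tilde{\mathcal L}(u)$ be the expectations of $\rho_\tau(x_{i,t+1}-u(\mathbf x_t))$ under the two processes. By (1) and nonsingularity of the covariance matrices, their unique minimizers are $q$ and $\tilde q$.

In case (a), the losses at $q$ and at $\tilde q$ each involve at most $k$ firms. Hence $\mathcal L(\tilde q)=\tilde{\mathcal L}(\tilde q)\le\tilde{\mathcal L}(q)=\mathcal L(q)$, which gives $\tilde q=q$.

In case (b), suppose $q$ is the sparse function. Each coordinate of the identity

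$$\mathbb E\big[(1,\mathbf x_t')\,(\tau-\mathbb 1\{x_{i,t+1}\le q(\mathbf x_t)\})\big]=0$$

involves at most $k$ firms, so the identity holds under both processes. By convexity, $q$ minimizes $\tilde{\mathcal L}$. ∎

## 3 Identification Analysis: Network Structure

*Notation.* Let $\mathcal F_t$ be the $\sigma$-field generated by the process up to time $t$. Let $\mathcal C_s$ be the set of $p\times p$ matrices with zero diagonal, entries in $[0,1/s]$, and row sums equal to one. Every loopless directed graph with in-degrees at least $s$ is the support of such a matrix, obtained by weighting the parents of each firm equally.

**Theorem 1.** *Let $2\le k\le s<p$ and $0<\tau_1<1/2<\tau_2<1$. Put*

$$N=\Big\lceil \frac{s}{s-k+1}\Big\rceil,\qquad \theta=\frac1{36N},\qquad a_1=-1+3\theta,\qquad a_2=1-3\theta .$$

*There is a family of stationary Markov chains on $[-1,1]^p$, indexed by $(B_1,B_2)\in\mathcal C_s\times\mathcal C_s$, with continuous and strictly positive transition densities, such that:*

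*(a) $Q_{\tau_\nu}(x_{i,t+1}\mid\mathcal F_t)=a_\nu+\theta\,(B_\nu\mathbf x_t)_i$ for every firm $i$ and $\nu=1,2$;*

*(b) the conditional means and medians are constant, $\Sigma$ is diagonal and nonsingular, and $\mathbf x_{t+2}$ is independent of $\mathcal F_t$;*

*(c) all members of the family are $k$-equivalent.*

With $s=k$, Theorem 1 and Proposition 1(a) give the exact threshold. The total edge weight per firm is then $1/(36k)$. It is the constant $1/72$ whenever $s\ge 2k-2$.

For $s=k$ and $p\ge2k+1$, the family contains a market in which a chosen firm drives every other firm's lower tail and no firm's upper tail. It also contains the market with the two tails exchanged. The undirected lower tail network can have average degree $2k$, or it can be complete.

By (b), none of this is caused by collinearity or persistence. Multivariate quantile regression with an intercept estimates both matrices consistently, by the ergodic theorem and convexity. Yet every $k$-variate method has the same limit throughout the family.

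**Proof of Theorem 1.** The idea is to cancel the visible effect of each edge using states in which all the candidate quantiles lie on the same side of a given value. We then arrange that perturbations of unobserved firms do not propagate.

Divide $[-1,1]$ into $12N$ cells of length $6\theta$. The first and last cells have midpoints $a_1$ and $a_2$. Put $\varepsilon=18\theta=1/(2N)$. Let $V$ be the space of continuous functions that are affine on each cell, and let $V^{\otimes d}$ be the span of the products $\prod_{j\le d}v_j(x_j)$ with $v_j\in V$.

Fix a continuous probability density $g_0$ on $[-1,1]$ that vanishes exactly on the two intervals $[a_\nu-\theta,a_\nu+\theta]$. Choose it so that its distribution function satisfies $G_0(a_\nu)=\tau_\nu$ and $G_0(0)=1/2$. Let $E_K$ denote integration against $g_0$ in every coordinate outside $K$.

Set $d=p-1$. For $x\in[-1,1]^d$, let $\underline\ell(x)$ and $\overline\ell(x)$ be the averages of the $s$ smallest and the $s$ largest coordinates. Define the closed sets

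$$Z^+(z)=\{\underline\ell\ge z+\varepsilon\},\qquad Z^-(z)=\{\overline\ell\le z-\varepsilon\}.$$

**Step 1: Matching marginals.** *For every $z\in\mathbb R$ and $\phi\in V^{\otimes d}$, there are $R^\pm\in V^{\otimes d}$ supported in $Z^\pm(z)$ such that*

$$E_K(\phi-R^+-R^-)=0\quad\text{for all }|K|\le k-1. \tag{2}$$

Let $e_0,\dots,e_{12N}$ be the hat functions of the grid, scaled so that $\int e_jg_0=1$. The differences $e_j-e_{j-1}$ form a basis of $V_0=\{v\in V:\int vg_0=0\}$. Each is supported in an interval of length at most $\varepsilon$.

Let $U_m$ be the span of the products with at least $m$ factors in $V_0$. Then $U_0=V^{\otimes d}$, and $E_K$ annihilates $U_k$ when $|K|\le k-1$. Let $\mathcal Z$ be the space of sums $R^++R^-$ with the required supports. It suffices to show that $U_m\subset\mathcal Z+U_{m+1}$ for $0\le m\le k-1$.

The space $U_m$ is spanned by products having basis differences on a set $J$ of $m$ coordinates and hats on the others. Take one such product, and choose a point $\xi_j$ in the support of its $j$th factor for each $j\in J$. Extend these to vectors $\xi^\pm$ by setting all other coordinates to $\pm1$. Then

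$$\underline\ell(\xi^+)-\overline\ell(\xi^-)=\frac{2(s-m)}s\ge\frac2N=4\varepsilon .$$

So either $\underline\ell(\xi^+)\ge z+2\varepsilon$ or $\overline\ell(\xi^-)\le z-2\varepsilon$.

In the first case, replace every hat outside $J$ by $e_{12N}$. A difference of two hats lies in $V_0$, so this changes the product by an element of $U_{m+1}$. The new product is supported within distance $\varepsilon$ of $\xi^+$ in the maximum norm. Since $\underline\ell$ is 1-Lipschitz in that norm, the support lies in $Z^+(z)$. In the second case, use $e_0$ and $Z^-(z)$. This proves (2).

**Step 2: Monotonicity.** Let $\mathcal W=\{\pi\in[0,1/s]^d:\sum_j\pi_j=1\}$, and let $z_r=r\varepsilon$ for $-2N\le r\le2N$. *There are functions $h_r^\pi\in V^{\otimes d}$, bounded uniformly over $\pi\in\mathcal W$, such that*

1. $h_r^\pi\ge h_{r+1}^\pi$;
2. $h_r^\pi(x)=\pi'x$ whenever $|\pi'x-z_r|<\varepsilon$;
3. $E_Kh_r^\pi$ does not depend on $\pi$ when $|K|\le k-1$.

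Apply Step 1 to $\phi=x_j$ and $z=z_r$ to obtain $R^\pm_{r,j}$, and put $R_r^{\pi,\pm}=\sum_j\pi_jR^\pm_{r,j}$.

For $\phi\in V^{\otimes d}$, let $[\phi]\in V^{\otimes d}$ interpolate $|\phi|$ at the grid points. Then $[\phi]\ge|\phi|$. The support of $[\phi]$ lies in that of $\phi$, because $\phi$ is a nonzero polynomial on every grid box having a vertex at which $\phi\neq0$. Hence $M_r^\pm=\sum_j[R_{r,j}^\pm]$ is supported in $Z^\pm(z_r)$ and dominates $|R_r^{\pi,\pm}|$ for every $\pi$. Define

$$h_r^\pi=\pi'x-R_r^{\pi,+}-R_r^{\pi,-}+\Big(M_r^++2\sum_{l>r}M_l^+\Big)-\Big(M_r^-+2\sum_{l<r}M_l^-\Big).$$

Property 3 follows from (2). Property 1 follows from

$$h_r^\pi-h_{r+1}^\pi=\sum_{\pm}\big(M_r^\pm-R_r^{\pi,\pm}+M_{r+1}^\pm+R_{r+1}^{\pi,\pm}\big)\ge0.$$

For property 2, note that $\underline\ell(x)\le\pi'x\le\overline\ell(x)$. If $|\pi'x-z_r|<\varepsilon$, then $x\notin Z^+(z_l)$ for $l\ge r$ and $x\notin Z^-(z_l)$ for $l\le r$. All the correction terms therefore vanish at $x$.

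**Step 3: The transition density.** For $-2N\le r<2N$, let $S_r$ be smooth and nondecreasing, equal to $0$ on $(-\infty,z_r]$ and to $1$ on $[z_{r+1},\infty)$. Set $S_{-2N-1}\equiv1$ and $S_{2N}\equiv0$. Choose smooth functions $w_*$ and $w_r$, compactly supported in $(-3,3)$, such that

$$w_*(u)=u,\qquad w_r(u)=S_{r-1}(u)-S_r(u)\qquad\text{for }|u|\le2.$$

By adjusting them on $2<|u|<3$, make each have integral zero.

Let $u_\nu(y)=(y-a_\nu)/\theta$, which maps the cell containing $a_\nu$ onto $[-3,3]$. Write $\dot w$ for the derivative of $w$. Each of the functions just chosen satisfies $\int\dot w=\int u\,\dot w(u)\,du=0$. Since members of $V$ are affine on each cell,

$$\int v(y)\,\dot w(u_\nu(y))\,dy=0\qquad\text{for all }v\in V. \tag{3}$$

Let $\pi(\nu,i)\in\mathcal W$ be row $i$ of $B_\nu$ with its diagonal entry removed. For $x\in[-1,1]^p$ and a constant $\kappa>0$, define

$$g(y)=g_0(y)+\kappa\sum_\nu\dot w_*(u_\nu(y)),\qquad \psi_i(x,y)=-\frac{\kappa}{g(y)}\sum_{\nu,r}\dot w_r(u_\nu(y))\,h_r^{\pi(\nu,i)}(x_{-i}).$$

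Where $|u_\nu(y)|\le2$ for some $\nu$, we have $g\ge\kappa$. We also have $\psi_i\ge0$ there, since property 1 gives

$$-\sum_r\dot w_rh_r^\pi=\sum_{r=-2N}^{2N-1}\dot S_r\,(h_r^\pi-h_{r+1}^\pi)\ge0 .$$

On the rest of $[-1,1]$, $g_0$ is bounded away from zero. A sufficiently small $\kappa$, the same for all $(B_1,B_2)$, therefore gives $g>0$ and $\psi_i\ge-1/(2p)$ everywhere.

By (3), for every $v\in V$,

$$\int vg=\int vg_0,\qquad \int v(y)\,\psi_i(x,y)\,g(y)\,dy=0. \tag{4}$$

Consequently

$$\mathsf p(x,y)=\Big(1+\sum_{i=1}^p\psi_i(x,y_i)\Big)\prod_{j=1}^pg(y_j) \tag{5}$$

is a continuous transition density. It is at least $\frac12\prod_j g(y_j)$, so it has a unique stationary law by Doeblin's theorem. We take the stationary chain.

**Step 4: Proof of (a) and (b).** Given $\mathbf x_t=x$, the return $x_{i,t+1}$ has the positive density $g\,(1+\psi_i)$. Its distribution function is

$$G_0(y)+\kappa\theta\sum_\nu\Big[w_*(u_\nu(y))-\sum_rw_r(u_\nu(y))\,h_r^{\pi(\nu,i)}(x_{-i})\Big].$$

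Evaluate this at $y=a_\nu+\theta u$, where $u=(B_\nu x)_i\in[-1,1]$. Here $G_0(y)=\tau_\nu$, and the bracket for the other tail vanishes. The weights $w_r(u)$ sum to one and vanish unless $|u-z_r|<\varepsilon$. By property 2, the remaining bracket is $u-u=0$. This proves (a).

At $y=0$ both brackets vanish, so the conditional median is zero. By (4) and (5), $\mathbb E[\phi(\mathbf x_{t+1})\mid\mathcal F_t]=E_\emptyset\phi$ for every $\phi\in V^{\otimes p}$. Taking $\phi=x_i$ and $\phi=x_ix_j$ with $i\ne j$ shows that the conditional means are constant and $\Sigma$ is diagonal. The variances are positive because the returns have densities. Taking $\phi=\mathsf p(\cdot,y)$ shows that $\mathbf x_{t+2}$ is independent of $\mathcal F_t$.

**Step 5: Proof of (c).** Fix $K$ with $|K|\le k$, and let $\phi\in V^{\otimes p}$. When $\phi(y)\mathsf p(x,y)$ is integrated over $y_{K^c}$, the terms with $i\notin K$ vanish by (4). Thus

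$$\int\phi(y)\,\mathsf p(x,y)\,dy_{K^c}=(E_K\phi)(y_K)\Big(1+\sum_{i\in K}\psi_i(x,y_i)\Big)\prod_{j\in K}g(y_j). \tag{6}$$

Dividing by the same identity for $\phi=1$ gives

$$\mathbb E[\phi(\mathbf x_t)\mid \mathbf x_{K,t},\mathcal F_{t-1}]=(E_K\phi)(\mathbf x_{K,t}). \tag{7}$$

The case $\phi=1$ of (6) is also the density of $\mathbf x_{K,t+1}$ given $\mathcal F_t$, and as a function of $x$ it belongs to $V^{\otimes p}$. By (7), the density of $\mathbf x_{K,t+1}$ given $(\mathbf x_{K,t},\mathcal F_{t-1})$ is therefore

$$\Big(1+\sum_{i\in K}\big(E_K\psi_i(\cdot,y_i)\big)(\mathbf x_{K,t})\Big)\prod_{j\in K}g(y_j).$$

So the firms in $K$ form a Markov chain with this kernel. The function $\psi_i$ does not involve $x_i$, and $|K\setminus\{i\}|\le k-1$ for $i\in K$. By property 3, the kernel does not depend on $(B_1,B_2)$. It is at least $\frac12\prod_{j\in K}g(y_j)$, so it determines the stationary path law. ∎

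## 4 Identification Analysis: Edge Weights

The constant $\kappa$ above depends on $p$ and can be extremely small. We now bound the density from below and measure the ambiguity that remains. Fix $\tau\in(0,1)$, consider firm 1, and write $x=\mathbf x_t$ and $y=x_{1,t+1}$. We make the following assumptions.

**(B1)** Model (1) holds with $|a|+\|\beta\|_1\le1/2$.

**(B2)** The conditional density of $y$ satisfies $f(y\mid x)\ge\eta$ and $|f(y\mid x)-f(z\mid x)|\le5|y-z|^\alpha$ for distinct $y,z\in[-1,1]$.

Assumption (B1) keeps the quantile away from the boundary of the support. Assumption (B2) is a uniform version of the usual positive density condition, and for $\alpha=0$ it imposes no continuity. Neither assumption restricts the dependence among the regressors. Define

$$\varrho=\frac1{\eta k^\alpha},\qquad \delta_k=\min\Big\{1,\ \frac{\log(1+\varrho)}k\Big\}.$$

**Theorem 2.** *There are constants $\eta_0,c,C>0$, depending only on $\tau$, such that the following hold for all $k\ge2$, $\alpha\in[0,1]$ and $0<\eta\le\eta_0$.*

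*(a) Any two $k$-equivalent processes satisfying (B1)–(B2) have*

$$\big(\mathbb E[(q(x)-\tilde q(x))^2]\big)^{1/2}\le C\delta_k,\qquad\text{and hence}\qquad \|\beta-\tilde\beta\|_2\le \frac{C\delta_k}{\sqrt{\lambda_{\min}(\Sigma)}} .$$

*(b) Let $p>3k$. There is a vector $\beta^0$ with $3k$ nonzero entries and a family of $k$-equivalent stationary Markov chains satisfying (B1)–(B2), with quantile functions*

$$q_b(x)=(\beta^0+b)'x,\qquad b_1=0,\quad \|b\|_1\le c\,\delta_k .$$

*In these chains, the returns of firms $2,\dots,p$ are independent and uniform on $[-1,1]$.*

The bound in (a) is therefore sharp up to constants, uniformly in $k$, $\alpha$, $\eta$ and $p>3k$. In (b), any subset of the other $p-3k-1$ firms can be added as parents without changing any $k$-firm law.

**Proof of Theorem 2(a).** We construct a statistic whose expectation is determined by the $k$-firm laws and which separates distant quantile functions. Constants $c_j,C_j$ in this part are positive and absolute.

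Let $m$ be the largest odd integer with $4m-2\le k$, so that $k/10\le m\le k$. The identity

$$T(4\sin^2\varphi)=\Big(\frac{\sin m\varphi}{m\sin\varphi}\Big)^4$$

defines a nonnegative polynomial $T$ of degree $2(m-1)$. It also satisfies $T(-4\sinh^2\varphi)=(\sinh m\varphi/(m\sinh\varphi))^4$. These two formulas give

$$\begin{aligned}
T(u)&\le\min\{1,\,16/(m^2u)^2\} &&\text{for }0<u\le4,\\
T(u)&\ge1/2 &&\text{for }u\le m^{-2},\\
T(u)&\ge c_0e^{c_0m\sqrt{|u|}} &&\text{for }-1\le u\le0 .
\end{aligned} \tag{8}$$

Put $\Delta(x)=\tilde q(x)-q(x)$, so that $|\Delta|\le1$, and define

$$\Psi(x,y)=\Delta(x)\int_{-1}^1T\big((z-q(x))(z-\tilde q(x))\big)\,\big(\mathbb 1\{y\le z\}-\tau\big)\,dz.$$

This is a polynomial in $x$ of degree at most $4m-3\le k-1$, whose coefficients are bounded functions of $y$. Each term involves at most $k$ firms. Hence $\Psi$ has the same expectation under both processes.

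Fix $x$, and let $F$ be the conditional distribution function of $y$ under the first process. Then $\mathbb E[\Psi\mid x]$ is given by the same integral with $F(z)$ in place of $\mathbb 1\{y\le z\}$. Write $\bar q=(q+\tilde q)/2$ and $z=\bar q\pm v$ with $v\ge0$. The argument of $T$ becomes $v^2-\Delta^2/4$. Let $w=(v-|\Delta|/2)_+$.

By (8), the points $z$ with $w>1/2$ contribute at most $512|\Delta|m^{-4}$ in absolute value. When $w\le1/2$, both points $\bar q\pm v$ lie in $[-1,1]$, and

$$\operatorname{sign}(\Delta)\,\big[F(\bar q+v)+F(\bar q-v)-2\tau\big]\ge\eta|\Delta|-5w^{1+\alpha}. \tag{9}$$

To verify (9), suppose that $\Delta>0$; the other case is symmetric. If $w=0$, both points are at least $q$, and $f\ge\eta$ gives the claim. If $w>0$, the bracket equals

$$\int_{q+w}^{q+w+\Delta}f(z\mid x)\,dz+\int_{q-w}^q\big[f(z+w\mid x)-f(z\mid x)\big]dz,$$

and (B2) gives the claim.

For $w>0$ we have $v^2-\Delta^2/4\ge w^2$. The first line of (8) therefore bounds the integral of $w^{1+\alpha}\,T(v^2-\Delta^2/4)$ by $C_0m^{-2-\alpha}$. Next, use the second line of (8) on $v\le1/(2m)$ when $m|\Delta|\le1$, and the third line on $v\le|\Delta|/4$ otherwise. This gives

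$$\int_0^{(1+|\Delta|)/2}T(v^2-\Delta^2/4)\,dv\ge \frac{c_1}{m}\,e^{c_1m|\Delta|}.$$

Combining these estimates,

$$\mathbb E[\Psi\mid x]\ge\frac{c_2\,\eta\,\Delta^2}{k}\,e^{c_2k|\Delta|}-\frac{C_2|\Delta|}{k^{2+\alpha}}. \tag{10}$$

Exchanging $q$ and $\tilde q$ changes the sign of $\Psi$. So under the second process, the conditional expectation of $-\Psi$ obeys the same lower bound.

Let $\mu$ be the average of the two laws of $x$, and let $X=k|\Delta|$. Integrating and adding the two bounds yields

$$c_2\,\mathbb E_\mu[X^2e^{c_2X}]\le C_2\,\varrho\,\mathbb E_\mu X .$$

If $\mathbb E_\mu X=0$, there is nothing to prove. Otherwise let $M=\mathbb E_\mu X^2/\mathbb E_\mu X$. Jensen's inequality under the probability measure $X\,d\mu/\mathbb E_\mu X$ gives

$$e^{c_2M}-1\le c_2Me^{c_2M}\le C_2\varrho .$$

Hence $(\mathbb E_\mu X^2)^{1/2}\le M\le C_3\log(1+\varrho)$. Since $k\ge2$, the expectation of $\Delta^2$ is the same under both processes. Together with $|\Delta|\le1$, this proves (a). ∎

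**Proof of Theorem 2(b).** In this part $x$ denotes the returns of firms $2,\dots,p$, which are independent and uniform. Choose a set $S$ of $3k$ of these firms, and let

$$\ell(x)=(\beta^0)'x=\frac1{24k}\sum_{j\in S}x_j .$$

Let $W_0$ be a large absolute constant, fixed below, and put

$$W=W_0k,\qquad \delta=c\,\delta_k,\qquad L=\lceil32W\delta\rceil,\qquad v_0=\frac L{16W},\qquad D=\delta W9^L .$$

Note that $v_0\ge2\delta$. We take $c$ so small that $\delta\le1/8$, $L\le k$ and $9^L\le9\sqrt{1+\varrho}$. Since $\sqrt{1+\varrho}\,\log(1+\varrho)\le\varrho$, we obtain

$$\eta D\le\eta DW^\alpha\le9W_0^2\,c. \tag{11}$$

**Step 1: A high-frequency function that is flat near zero.** Define

$$\Pi(z)=\sum_{j=L}^{2L-1}\binom{2L-1}jz^j(1-z)^{2L-1-j},\qquad A(v)=\operatorname{Re}\,\Pi(e^{\mathrm iWv/L}).$$

The function $A$ is a linear combination of cosines with frequencies in $[W,2W]$, and the absolute values of its coefficients sum to at most $9^L$. Thus

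$$A(0)=1,\qquad \dot A(0)=0,\qquad |\dot A|\le2W9^L,\qquad|\ddot A|\le4W^29^L. \tag{12}$$

The derivative of $\Pi$ is $L\binom{2L-1}L(z(1-z))^{L-1}$, and $\binom{2L-1}L\le4^{L-1}$. For $|v|\le v_0$ we have $|1-e^{\mathrm iWv/L}|\le1/16$, and so $|\dot A(v)|\le W4^{1-L}\le W/L$. Therefore

$$|\dot A(v)|\le\frac1{16v_0},\qquad|A(v)-1|\le\frac1{16}\qquad\text{for }|v|\le v_0. \tag{13}$$

**Step 2: Removing its visible part.** For $\omega\in[W,2W]$, write $e^{-\mathrm i\omega x_j/(24k)}=\chi_\omega+\zeta_j$, where $\chi_\omega$ is the mean. Then $|\chi_\omega|\le24/W_0$, $\mathbb E\zeta_j=0$ and $|\zeta_j|\le2$. Expand

$$e^{\mathrm i\omega(y-\ell(x))}=e^{\mathrm i\omega y}\prod_{j\in S}(\chi_\omega+\zeta_j).$$

Terms with more than $k$ factors $\zeta_j$ are orthogonal to every function of $k$ coordinates. The other terms have total modulus at most $27^k(24/W_0)^{2k}$. Summing over the frequencies of $A$ and taking real parts gives

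$$A(y-\ell(x))=H(x,y)+R(x,y).$$

For each $y$, both $H(\cdot,y)$ and $\partial_yH(\cdot,y)$ are orthogonal to every function of $k$ coordinates. The remainder satisfies

$$|\partial_y^jR|\le(2W_0k)^2\,\big(9\cdot27\cdot24^2/W_0^2\big)^k,\qquad j=0,1,2.$$

We fix $W_0$ so that the right side is at most $1/100$ for all $k\ge2$.

**Step 3: An increasing function with the required zero.** Define $\sigma$ and $\Gamma$ by $\sigma(0)=\Gamma(0)=0$ and

$$\dot\sigma(v)=\min\{1,(2-|v|/\delta)_+\},\qquad \dot\Gamma(v)=6D\min\{1,(2|v|/v_0-1)_+\}.$$

Then $|\sigma|\le2\delta$ everywhere, while $\sigma(v)=v$ and $\Gamma(v)=0$ for $|v|\le\delta$. For $\|b\|_1\le\delta$ and $v=y-\ell(x)$, put

$$\Phi_b(x,y)=v+\sigma(v)(A(v)-1)+\Gamma(v)-vR(x,y)-(b'x)H(x,y). \tag{14}$$

Substituting $v=b'x$ shows that $\Phi_b(x,q_b(x))=0$.

Write $\Phi_b=v+\Phi^{(1)}+\Phi^{(2)}$, where

$$\Phi^{(1)}=\sigma\,(A-1)-(b'x)A+\Gamma,\qquad\Phi^{(2)}=-(v-b'x)R .$$

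For $|y|\le1$, the first two $y$-derivatives of $\Phi^{(2)}$ are bounded by $1/25$. Moreover,

$$\partial_y\Phi^{(1)}=\dot\sigma\,(A-1)+(\sigma-b'x)\dot A+\dot\Gamma .$$

For $|v|\le v_0$, this is at least $-5/32$ by (13). For $|v|\ge v_0$, it is at least $-6D+6D=0$ by (12). Hence

$$\partial_y\Phi_b\ge1/2\qquad\text{for }|y|\le1. \tag{15}$$

On $|v|\le2\delta$, (12) gives $|A-1|\le\min\{4D,\,8\delta DW\}$ and $|\dot A|\le8DW$. It follows that $|\partial_y\Phi^{(1)}|\le16D$ and, almost everywhere,

$$|\partial_y^2\Phi^{(1)}|\le|\ddot\sigma\,(A-1)|+2|\dot\sigma\dot A|+3\delta|\ddot A|+|\ddot\Gamma|\le(8+16+12+192)\,DW .$$

Thus $\partial_y\Phi_b$ has $\alpha$-Hölder constant at most $228DW^\alpha+1$ on $[-1,1]$. Since $\Phi_b$ vanishes at $q_b(x)\in[-1/4,1/4]$, we also have $|\Phi_b(x,\pm1)|\le3+20D$.

**Step 4: The process.** The functions $g_\pm(y)=\frac{32}9(\pm y-\frac14)_+$ are probability densities on $[-1,1]$. Define

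$$f_b(y\mid x)=2\eta\,\partial_y\Phi_b(x,y)+\big[\tau+2\eta\Phi_b(x,-1)\big]g_-(y)+\big[1-\tau-2\eta\Phi_b(x,1)\big]g_+(y).$$

This integrates to one. By (11), we can choose $\eta_0$ and $c$, depending only on $\tau$, so that both brackets lie in $[0,1]$ and the first term has Hölder constant at most $1$. The other two terms together have Hölder constant at most $4$. By (15), $f_b\ge\eta$, so (B2) holds.

For $|y|\le1/4$, the distribution function of $f_b$ is $\tau+2\eta\Phi_b(x,y)$. Its $\tau$-quantile is therefore $q_b(x)$. Since $\|\beta^0+b\|_1\le1/4$, (B1) holds.

By (14), $f_b-f_0$ is a linear combination of $(b'x)\,\partial_yH(x,y)$ and $(b'x)\,H(x,\pm1)$, with coefficients that do not depend on $x$. By Step 2, each of these is orthogonal to every function of $k-1$ coordinates. So the joint law of $y$ and any $k-1$ coordinates of $x$ does not depend on $b$.

Finally, let the pairs $(\mathbf x_{-1,t},x_{1,t+1})$, $t\in\mathbb Z$, be independent copies of $(x,y)$. This defines a stationary Markov chain whose coordinates at each date are independent and nondegenerate. The conditional density of $x_{1,t+1}$ given $\mathbf x_t$ is $f_b$, and the path law of any $k$ firms does not depend on $b$. ∎

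## 5 Conclusion

For linear mean-based networks, a system-wide analysis reorganizes information that is already present in the pairs. For tail networks, it can use information that no small group of firms contains. Identifying all networks with in-degree at most $s$ requires groups of $s+1$ firms when $2\le s\le p-2$, and groups of that size suffice. Under (B1)–(B2), smaller groups give an approximation whose best worst-case accuracy is the rate in Theorem 2. These are worst-case statements, and they do not show that any particular empirical network in [11] is wrong.

Two questions remain. Our processes are linear at the specified quantile levels only. Requiring linearity at every level, as in the quantile autoregression of [13], is much stronger and might restore identification. It would also be useful to know how many separately sampled groups are needed to attain the accuracy in Theorem 2.
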